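# Synaptic entropy limits the random weak correlations available for dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak synaptic correlations affect the dimensionality of a wide layer through their strength $r$. We ask how large $r$ can be when the correlation pattern is random and each synapse is either active, with fixed probability $p<1/2$, or silent. For the Gram pattern of random unit vectors, continuous synapses allow every $r$. We prove that, at large width, two-state synapses cannot even approximate this pattern once an explicit function $J(r)>r^2/4$ exceeds their entropy $H(p)$. A construction shows that the bound is sharp in two regimes. Every $r<1$ is realized exactly if and only if $H(p)$ is at least half a nat, that is, $p\ge0.1997\ldots$ As $p\to0$, the largest strength obeys $r^2\sim4H(p)$, whereas the dichotomized Gaussian reaches at most $(1+o(1))H(p)^2$. At intermediate $p$ we obtain only a bracket. The half-nat threshold also decides whether a uniformly random correlation matrix is realizable after an arbitrarily small shrinkage.

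*Introduction.*—Correlations between synapses shape the representations of a deep network. Extending a mean-field theory for independent weights [2], Zhou and Huang [1] gave every pair of receptive fields the correlation $r/\sqrt N$, where $N$ is the width. For binary weights, their normalized dimensionality obeys

$$1/\tilde D^{l+1}=\gamma_1\,(1/\tilde D^{l}+r^2)+\gamma_2,$$

with $\gamma_1,\gamma_2$ determined by the activity. Continuous weights behave in the same way, and nothing in the theory bounds $r$. Their binary weights are generated by the dichotomized Gaussian (DG) [3], which thresholds a Gaussian vector.

A uniform pattern perturbs the weight covariance along a single direction. A disordered pattern perturbs all directions, and it is then unclear whether binary synapses with the prescribed correlations exist. For unbiased signs, this is membership in the cut polytope. Avis, Devroye and Deza [4] bounded its share of the volume of all correlation matrices below by $(2/\pi)^{N(N-1)/2}$. Ref. [5], the closest earlier work, proved that this share tends to one and also treated sample correlation matrices. A bipartite version for random Gram matrices appears in [6]. These results concern synapses with two equally likely states, whereas cortical connectivity is sparse.

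Here we show that sparse synapses undergo a transition which is absent in the unbiased case. It limits the term $r^2$ for random patterns, and the DG stops far short of the limit. The construction uses the second-moment method, as in the symmetric perceptron [7], with a conditioning step similar to that used for spiked Wishart models [8]. Its low-degree expansion is related to pseudocalibration for planted Boolean vectors [9].

*Model.*—A layer has $N$ neurons and $N$ inputs. Each synapse is active with probability $p\in(0,1/2)$. After centering and scaling, its two values are

$$x_+=\sqrt{(1-p)/p},\qquad x_-=-\sqrt{p/(1-p)}.$$

As in [1], the columns of the weight matrix $W$ are independent copies of a vector $x$. The realizable inter-receptive-field patterns form the convex set

$$\mathcal B_p=\{\mathbb E\,xx^T:\ x\in\{x_-,x_+\}^N,\ \mathbb Ex=0\}.$$

Let the input have covariance $C$ and dimensionality $D=(\operatorname{tr}C)^2/\operatorname{tr}C^2$. The pre-activations have covariance $\Delta=WCW^T/N$. For a pattern $M$ of bounded operator norm,

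$$\frac{N\,\mathbb E\operatorname{tr}\Delta^2}{(\mathbb E\operatorname{tr}\Delta)^2}=\frac ND+1+\frac1N\sum_{i\ne j}M_{ij}^2+O(1/D)\tag{1}$$

(Sec. I below). Thus $r^2=N^{-1}\sum_{i\ne j}M_{ij}^2$ plays the same role as in [1].

We consider two random patterns of strength $r>0$.

- The **Gram pattern** is $R=VV^T$. The rows $v_i$ of $V$ are independent uniform unit vectors in $\mathbb R^P$, and $N/P\to r^2$. Continuous synapses realize it for every $r$, by taking columns $Vz$ with $z$ standard Gaussian. For $P=N+1$, it is uniformly distributed over all correlation matrices [11].
- The **Gaussian pattern** has unit diagonal and independent entries $R_{ij}\sim\mathcal N(0,r^2/N)$ for $i<j$.

The two competing quantities are the entropy $H(p)=-p\ln p-(1-p)\ln(1-p)$ and

$$J(r)=\tfrac12\left[1+(r^{-2}-1)\ln(1-r^2)\right]=\sum_{k\ge1}\frac{r^{2k}}{2k(k+1)}.\tag{2}$$

Here $J(1)=1/2$, and we set $J(r)=\infty$ for $r>1$. Throughout, "w.h.p." means with probability tending to one as $N\to\infty$ at fixed $p$ and $r$.

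*Results and Discussion.*—We begin with the obstruction.

**Theorem 1.** *Let $R$ be a Gram pattern with $J(r)>H(p)$, or a Gaussian pattern with $r^2\ge4H(p)$. There is $c>0$ such that, w.h.p., $\|M-R\|_F\ge c\sqrt N$ for every $M\in\mathcal B_p$.*

Since $\|R-I\|_F\sim r\sqrt N$, the error is a fixed fraction of the whole pattern.

For the construction, let $I_p(s)$ be the mutual information of two synapses with correlation $s\in[-p/(1-p),1]$. For $\alpha=r^{-2}\ge1$, put

$$G_r(s)=\sup\left\{\frac{\alpha-1}2\ln(ab)-\frac\alpha2(a+b-2):\ a,b>0,\ \frac{1+s}a+\frac{1-s}b=2\right\}.\tag{3}$$

This is nondecreasing in $r$, and $G_r(1)=J(r)$, while $I_p(1)=H(p)$. Let $r_-(p)$ be the supremum of the $r<1$ for which

$$G_r(s)<I_p(s)\quad\text{for all }s\ne0.\tag{4}$$

**Theorem 2.** *If $r<r_-(p)$, the Gram pattern belongs to $\mathcal B_p$ w.h.p. Moreover:*

*(a) If $H(p)\ge1/2$, then $r_-(p)=1$. In this case the Gram pattern with $r=1$ satisfies $(1-\delta)R+\delta I\in\mathcal B_p$ w.h.p., for every fixed $\delta\in(0,1)$.*

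*(b) For every $\varepsilon>0$ there is $p_0>0$ such that, for $p<p_0$, both patterns belong to $\mathcal B_p$ w.h.p. whenever $r^2\le(4-\varepsilon)H(p)$.*

Together, the theorems locate a sharp transition at $H(p_*)=1/2$, where $p_*=0.1997\ldots$ Below $p_*$, a uniformly random correlation matrix is w.h.p. far from $\mathcal B_p$. From $p_*$ upward, it is w.h.p. realizable after any fixed shrinkage. In the sparse limit, the theorems determine the largest strength to leading order: $r^2\sim4p\ln(1/p)$.

The DG is much more restrictive. Let $\varphi$ be the standard normal density, let $\theta$ be its upper $p$-quantile, and put $\psi_1=\varphi(\theta)^2/[p(1-p)]$.

**Proposition 3.** *If $r>1-\sqrt{1-\psi_1}$, then w.h.p. no DG realizes the Gram pattern.*

By Eq. (1), the entries of the following table are the amounts by which a Gram pattern can raise the inverse normalized dimensionality of the pre-activations.

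| Supremum of $r^2$ | DG | Best two-state synapses | Continuous synapses |
|---|---|---|---|
| $p=0.2$ | at most $0.082$ | $1$ | unbounded |
| $p\to0$ | at most $(1+o(1))H^2$ | $(4+o(1))H$ | unbounded |

Several limitations remain. For fixed $p<p_*$, we only bracket the threshold between $r_-(p)$ and the root of $J(r)=H(p)$. At $r=1$ we need a shrinkage, which Ref. [5] avoids for $p=1/2$. The construction gives no efficient sampler. Finally, Eq. (1) concerns the linear stage of a layer; we do not prove the nonlinear mean-field recursion of [1].

*Summary.*—For the two random patterns studied here, the entropy of a synapse limits the correlation-induced term in dimension reduction to $r^2<4H(p)$. The limit is asymptotically attained by sparse synapses. Half a nat per synapse is necessary and sufficient to carry Gram patterns of every strength below one. Finding a local plasticity rule that approaches these limits remains open.

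# Supplemental Material

We write $\|\cdot\|$ for the operator norm. Constants $c,C$ may depend on $p$ and $r$.

We use these standard facts [10]. Each pattern is within $o(1)$ in operator norm, in probability, of an orthogonally invariant matrix $S$ whose norm is bounded w.h.p.

For the Gram pattern, $S=\hat V\hat V^T$. Here $\hat V$ has independent $\mathcal N(0,1/P)$ entries and rows $d_iv_i$, with the lengths $d_i$ independent of $V$. Its limiting spectrum is the Marchenko–Pastur law $\mu_r$, which for $r\le1$ has density

$$\frac{\sqrt{4r^2-(\lambda-1-r^2)^2}}{2\pi r^2\lambda}\quad\text{on }[(1-r)^2,(1+r)^2].$$

For every $r$, $-\frac12\int\ln\lambda\,d\mu_r=J(r)$.

For the Gaussian pattern, the limit is the semicircle law of mean $1$ and variance $r^2$. In both cases the extreme eigenvalues converge to the edges of the support. Also, $\max_{i\ne j}|R_{ij}|\le N^{-1/2}\ln N$ w.h.p.

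## I. Dimensionality of the pre-activations

With $\kappa=x_++x_-$, we have $x_i^2=1+\kappa x_i$, so $\mathbb Ex_i^2x_j^2=1+\kappa^2M_{ij}$. Independence of the columns gives, for all $i,j$,

$$N^2\mathbb E\Delta_{ij}^2=(1+M_{ij}^2)\sum_{k\ne l}C_{kl}^2+(1+\kappa^2M_{ij}-M_{ij}^2)\sum_kC_{kk}^2+M_{ij}^2(\operatorname{tr}C)^2.$$

Sum over $i,j$, and use $\mathbb E\operatorname{tr}\Delta=\operatorname{tr}C$ and $|\sum_{ij}M_{ij}|\le N\|M\|$. This proves Eq. (1).

## II. Proof of the entropy bound

A Gaussian pattern with $r>1/2$ has a positive fraction of eigenvalues below a negative constant, so Theorem 1 is immediate. In all other cases the limiting law $\mu$ lives on $[0,\infty)$ and satisfies $-\frac12\int\ln\lambda\,d\mu>H(p)$. For the semicircle, symmetry shows that this integral equals $-\frac14\int\ln(1-(\lambda-1)^2)\,d\mu>r^2/4$.

Choose $\tau>0$ with $\frac12\int\ln(\lambda+\tau)\,d\mu<-H(p)$, and set $A=(S+\tau I)^{-1}$. For a uniform unit vector $u$, we have $\mathbb E(u^TAu)^{-N/2}=\det A^{-1/2}$. Conditioning on the spectrum, Markov's inequality gives, for each fixed $x$,

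$$\mathbb P(x^TAx\le|x|^2)\le\det(S+\tau I)^{1/2}.$$

Call a column typical if it has $pN\pm N^{7/8}$ active synapses. There are $e^{N(H+o(1))}$ such columns, and each has $|x|^2=N+o(N)$. By a union bound, w.h.p. all of them satisfy $x^TAx\ge N-o(N)$.

Suppose $M\in\mathcal B_p$ and $\|M-S\|_F\le c\sqrt N$. Then $\operatorname{Var}\sum_ix_i=O(N^{3/2})$, so a column realizing $M$ is typical with probability $1-o(1)$. Hence $\operatorname{tr}AM\ge N-o(N)$. On the other hand,

$$\operatorname{tr}AM\le N-\tau\operatorname{tr}A+\|A\|_F\|M-S\|_F\le N\left(1-\frac{\tau}{\|S\|+\tau}+\frac{2c}{\tau}\right).$$

This is a contradiction for small $c$. Since $\|R-S\|_F=o(\sqrt N)$, Theorem 1 follows. ∎

## III. Construction of correlated binary weights

**Proposition S1.** *If $r<1$ satisfies Eq. (4), the Gram pattern obeys $\min_{M\in\mathcal B_p}\|M-R\|\to0$ in probability.*

We will find a nearly isotropic random vector $z$ for which every $v_i\cdot z$ is close to $x_+$ or $x_-$, and then round $Vz$.

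### A. A weighted measure on the sphere

Let $\sigma$ be the uniform law on the sphere of radius $\sqrt P$ in $\mathbb R^P$. Let $f$ be the density of $v\cdot z$ for a unit vector $v$ and $z\sim\sigma$.

Put $w=N^{-1/4}$. Let $f_w$ be the density of $\sqrt{1-w^2}\,x+wU$, where $x$ is one synapse and $U$ is independent and uniform on $[-\sqrt3,\sqrt3]$. Define $\chi=f_w/f$ and $\eta=\chi-1$. Both densities have mean zero and variance one. Thus $\eta$ is orthogonal to $1,x,x^2$ in $L^2(f)$, and $|\eta|\le CN^{1/4}$.

Set

$$L(z)=\prod_i\chi(v_i\cdot z)=\sum_{k=0}^NL_k(z),\qquad L_k(z)=\sum_{|B|=k}\ \prod_{i\in B}\eta(v_i\cdot z).$$

For unit vectors with $v\cdot v'=t$, define

$$e_{ab}(t)=\int(v\cdot z)^a\,\eta(v\cdot z)\,(v'\cdot z)^b\,\eta(v'\cdot z)\,d\sigma.$$

For fixed $z,z'$ with overlap $\rho=z\cdot z'/P$, independence of the rows gives

$$\mathbb E\,L_k(z)L_l(z')=\delta_{kl}\binom Nk e_{00}(\rho)^k.\tag{S1}$$

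Under $\sigma\otimes\sigma$, the overlap has density at most $C\sqrt P\,e^{-(P-3)\rho^2/2}$.

### B. Expansion of two-point functions

Write $\omega=|t|+N^{-1/2}$ and $\Omega_2(t)=(Pt^2-1)/(P-1)$.

**Lemma S2.** *For $|t|\le N^{-1/4}$,*

$$e_{00},\,e_{20}=O(\omega^3),\qquad e_{11}=\gamma\,\Omega_2(t)+O(\omega^3),$$

*where $\gamma=O(1)$ does not depend on $t$. For $|t|\le1/2$, we have $e_{00}\le C|t|^3+C/N$.*

*Proof.* Let $Y_k$ be the orthonormal polynomials of $f$. The Funk–Hecke formula and Laplace's integral [12] state that

$$e_{ab}(t)=\sum_k\Omega_k(t)\langle x^a\eta,Y_k\rangle\langle x^b\eta,Y_k\rangle,\qquad \Omega_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^k.$$

Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{P-1}$. The base of the power has squared modulus at most $\min(1,t^2+\zeta^2)$. Hence $\sup_{k\ge j}|\Omega_k|\le C_j\omega^j$.

For $a\le2$, we have $\|x^a\eta\|_{L^2(f)}^2\le CN^{1/4}$. The terms $k\ge4$ therefore total $O(\omega^4N^{1/4})=O(\omega^3)$. The coefficients with $k\le3$ are bounded. The first assertion follows because $\eta$ is orthogonal to quadratics and $x\eta$ to linear functions.

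For the second assertion, $1+e_{00}$ is the $f_w\otimes f_w$ average of the joint density of $(v\cdot z,v'\cdot z)$ divided by $f\otimes f$. On bounded sets, this ratio is $1+O(1/N)$ times its Gaussian counterpart, which is

$$1+txy+\tfrac12t^2(x^2-1)(y^2-1)+O(|t|^3).$$

The two middle terms average to zero. ∎

We also need the matrix $K$ with entries $K_{ij}=\Omega_2(R_{ij})$ for $i\ne j$ and zero diagonal. With $m=(P-1)(P+2)/2$, Funk–Hecke gives

$$\mathbb E_v\,\Omega_2(v_1\cdot v)\Omega_2(v\cdot v_2)=\Omega_2(v_1\cdot v_2)/m.$$

In $\mathbb E\operatorname{tr}K^4$, closed walks on four, three and two vertices contribute $O(N^4m^{-3})$, $O(N^3m^{-2})$ and $O(N^{-2})$. Thus

$$\|K\|\to0\quad\text{in probability}.\tag{S2}$$

### C. Large overlaps

Let $\Pi$ project onto the row space of $V$. Let $\mathcal T$ be the set of $z$ for which $Vz$ has $pN\pm N^{2/3}$ positive coordinates and $\big||\Pi z|^2-N\big|\le\delta_NN$. A prime on $L$ means evaluation at $z'$.

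**Lemma S3.** *Assume Eq. (4) and $r<1$. If $\delta_N\to0$ slowly enough, then for every fixed $\rho_0>0$ and large $N$,*

$$\mathbb E\int_{\mathcal T^c}L\,d\sigma\le e^{-N^{1/4}},\qquad \mathbb E\iint_{\mathcal T^2,\ |\rho|>\rho_0}LL'\,d\sigma\,d\sigma\le e^{-c(\rho_0)N}.$$

*Proof. Passing to Gaussian rows.* With probability at least $1/2$, independently of $V$, all $|d_i-1|\le N^{-1/3}$. Widen the two intervals supporting $f_w$ by $CN^{-1/3}=o(w)$, keeping their masses, and call the resulting density $\bar f$. On this event,

$$\chi(v_i\cdot z)\le(1+o(1))\,(\bar f/\varphi)(d_iv_i\cdot z).$$

Rescaling rows does not change $\mathcal T$. At a cost $e^{o(N)}$, we may therefore replace $V$ by $\hat V$ and $\chi$ by $\bar f/\varphi$.

*A likelihood ratio.* By polar decomposition, $\hat V=\tilde VO$. Here $O$ has uniformly random orthonormal rows, and $\tilde V$ is an independent square matrix, equal to $S^{1/2}$ times an independent Haar orthogonal matrix. The law of $\tilde V$ is left orthogonally invariant, and $\tilde V^T\tilde V$ has the law of $S$.

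Condition on $y=Oz$ and $y'=Oz'$. Put

$$X=\tilde V[y,y'],\qquad Q=[y,y']^T[y,y']/N,\qquad\Sigma=X^TX/N.$$

Then $\Sigma$ is distributed as the sample covariance of $P$ draws from $\mathcal N(0,Q)$. In dimension $k$, the sample covariance of $n$ such draws has density [11]

$$c_n\det\Sigma^{-(k+1)/2}e^{-n\,\mathcal D(\Sigma|Q)},\qquad \mathcal D(\Sigma|Q)=\tfrac12\left[\operatorname{tr}Q^{-1}\Sigma-k-\ln\det Q^{-1}\Sigma\right],$$

where $c_n=n^{O(1)}$ by Stirling's formula. By left invariance, the density of $X$ relative to independent standard normal entries is

$$N^{O(1)}\exp\left[-P\,\mathcal D(\Sigma|Q)+N\,\mathcal D(\Sigma|I)\right].\tag{S3}$$

The same holds for a single vector $z$, with $k=1$. Integrating against the weights amounts to averaging (S3) over $X$ with independent $\bar f$-distributed entries.

*First bound.* Under the original weight $L$, the number of positive coordinates is binomial. It violates its condition with probability at most $2e^{-2N^{1/3}}$. When that condition holds, $\Sigma=1+o(1)$, so (S3) is at most $e^{o(N)}$. Also, $|y|^2/P$ has a Beta$(N/2,(P-N)/2)$ law. Hence $\big||y|^2-N\big|>\delta N$ has exponentially small probability for every fixed $\delta>0$. A diagonal choice of $\delta_N$ proves the first bound.

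*Second bound.* Let $u$ be the cosine between $y$ and $y'$. It is independent of their lengths and has density $O(\sqrt N)(1-u^2)^{(N-3)/2}$. The region $1-u^2<N^{-2}$ is negligible, since its probability is $N^{-N+O(1)}$ and the weight is at most $C^NN^{N/2}$. Elsewhere on $\mathcal T^2$, the density of $u$ is at most $e^{o(N)}\det Q^{N/2}$.

Write $\Sigma_s=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. On $\mathcal T^2$, we have $Q=\Sigma_u+o(1)$ and $\Sigma=\Sigma_s+o(1)$, where $s\in[-p/(1-p),1]$ is the correlation of the two sign patterns up to $o(1)$. There are polynomially many joint types of sign patterns, and each has probability at most $e^{-N(I_p(s)-o(1))}$.

Set $T=Q^{-1/2}\Sigma Q^{-1/2}$. Combining these factors with (S3), the exponent per neuron is at most

$$-I_p(s)+\frac{P/N-1}2\ln\det T-\frac{P/N}2(\operatorname{tr}T-2)+o(1).\tag{S4}$$

Because $P/N\to\alpha>1$, this tends to $-\infty$ when $T$ leaves compact subsets of the positive definite cone.

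Consider a limit point of $(s,u,T)$. It satisfies $\Sigma_s=\Sigma_u^{1/2}T\Sigma_u^{1/2}$. Let $a,b$ be the diagonal entries of $T$ in the basis $(1,\pm1)/\sqrt2$. Then

$$a(1+u)=1+s,\qquad b(1-u)=1-s,\qquad \det T\le ab.$$

The limit of (S4) is therefore at most $G_r(s)-I_p(s)$, which is negative for $s\ne0$. For $s=0$, it is at most $-\frac12\ln(ab)=\frac12\ln(1-u^2)$. By compactness, the integral over $\mathcal T^2$ is at most $e^{o(N)}$, and its part with $|u|>\rho_0$ is exponentially small.

Finally, let $u_\perp$ be the cosine between $(I-\Pi)z$ and $(I-\Pi)z'$. It is independent of the preceding variables, and $|u_\perp|>\rho_0$ has exponentially small probability. Cauchy–Schwarz gives $|\rho|\le\max(|u|,|u_\perp|)$, which completes the proof. ∎

### D. Mean and covariance

Put $\tilde L=L\mathbf 1_{\mathcal T}$, $L_\le=L_0+L_1+L_2$ and $\hat z=(1,z)$. Then

$$\mathbb E\Big\|\int\hat z\hat z^T(\tilde L-L_\le)\,d\sigma\Big\|_F^2=\mathbb E\iint(1+P\rho)^2\big[\tilde L\tilde L'-2\tilde LL_\le'+L_\le L_\le'\big]d\sigma\,d\sigma.\tag{S5}$$

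Since $|L_\le|\le N^C$, Lemma S3 lets us replace $\tilde L$ by $L$ in the middle term at cost $o(1)$. By (S1), the last two terms in the bracket then have total expectation $-\sum_{k\le2}\binom Nke_{00}^k$. Their contribution from $|\rho|>N^{-1/3}$ is negligible.

In the first term, Lemma S3 removes $|\rho|>\rho_0$. Elsewhere we use $\tilde L\le L$, which is allowed because the kernel is nonnegative. Lemma S2 gives

$$\mathbb ELL'=(1+e_{00})^N\le Ce^{CN|\rho|^3}.$$

For small fixed $\rho_0$, the overlap density therefore removes $N^{-1/3}<|\rho|\le\rho_0$.

In the remaining range, $N|e_{00}|=O(1)$ and only the terms $k\ge3$ survive. So (S5) is at most

$$C\,\mathbb E_\rho\big[(1+P\rho)^2N^3(|\rho|+N^{-1/2})^9\big]+o(1)=o(1).$$

It remains to evaluate $\int\hat z\hat z^TL_\le\,d\sigma$. The term $L_0$ gives $I$. The term $L_1$ gives zero, because $\eta$ is orthogonal to quadratics. By (S1) and Lemma S2,

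$$\mathbb E\Big(\int L_2\,d\sigma\Big)^2=O(N^{-1}),\qquad \mathbb E\Big|\int zL_2\,d\sigma\Big|^2=O(N^{-1/2}).$$

For the last block, symmetry gives

$$\int zz^T\eta(v_i\cdot z)\eta(v_j\cdot z)\,d\sigma=c_1(v_iv_j^T+v_jv_i^T)+c_2(v_iv_i^T+v_jv_j^T)+c_3I.$$

Put $t=R_{ij}$. Testing against $v_iv_j^T$, $v_iv_i^T$ and $I/P$ yields

$$\begin{aligned}e_{11}&=(1+t^2)c_1+2tc_2+tc_3,\\ e_{20}&=2tc_1+(1+t^2)c_2+c_3,\\ e_{00}&=2(tc_1+c_2)/P+c_3.\end{aligned}$$

This system is an $O(\omega)$ perturbation of a fixed invertible one. Lemma S2 gives $c_1=\gamma K_{ij}+O(\omega^3)$ and $c_2=O(\omega^3)$. Summing over pairs, w.h.p.

$$\int zz^TL_2\,d\sigma=V^T(\gamma K+E)V+c_4I,\qquad\|E\|=O(N^{-1/2}\ln^3N).$$

The first term tends to zero in operator norm by (S2). Taking the trace and dividing by $P$ gives $c_4=\int L_2\,d\sigma+o(1)\to0$. We conclude that

$$\Big\|\int\hat z\hat z^T\tilde L\,d\sigma-I\Big\|\to0\quad\text{in probability}.\tag{S6}$$

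### E. Rounding

Given $V$, draw $z$ from the probability measure proportional to $\tilde L\sigma$. By (S6), its mean has norm $o(1)$ and its covariance is $I+o(1)$.

Every coordinate of $Vz$ is within $O(w)$ of $x_+$ or $x_-$. For a suitable $\delta'_N\to0$, the centered vector $\xi=(1-\delta'_N)V(z-\mathbb Ez)$ therefore lies in $[x_-,x_+]^N$. Its covariance is $R+o(1)$ in operator norm.

Round its coordinates independently to $x_i\in\{x_-,x_+\}$, with conditional means $\xi_i$. Then $\mathbb Ex=0$. The matrix $M=\mathbb Exx^T$ agrees with $\operatorname{Cov}\xi$ off the diagonal and with $R$ on it. Hence $\|M-R\|\to0$, proving Proposition S1. ∎

### F. Exact realization

The DG converts a Gaussian correlation $t$ into the binary correlation

$$\psi(t)=\sum_{k\ge1}\psi_kt^k,\qquad\psi_k\ge0,\quad\sum_k\psi_k=1.$$

This function is strictly increasing, and $\ps\mathrm{i}_1>0$ is the constant in Proposition 3. Its inverse is analytic near zero. Entrywise powers satisfy $\|A^{\circ k}\|\le\|A\|^k$. So for symmetric $A$ with zero diagonal and small norm, $I+\psi^{-1}(A)$, taken entrywise, is positive definite. Thus

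$$I+A\in\mathcal B_p\quad\text{whenever }\operatorname{diag}A=0,\ \|A\|\le c.\tag{S7}$$

For a compactly supported law $\mu$, let $\Lambda_\mu$ be the diagonal matrix of averages of its quantile function over $N$ equal intervals. For a Haar orthogonal matrix $O$, set

$$\mathsf d_N(\mu)=\mathbb E\min_{M\in\mathcal B_p}\|O\Lambda_\mu O^T-M\|.$$

Gaussian patterns, and Gram patterns with $r\le1$, can be coupled to $O\Lambda_\mu O^T$ with error $o(1)$, where $\mu$ is their limiting law. Proposition S1 therefore says that $\mathsf d_N(\mu_{r'})\to0$ for $r'<r_-(p)$.

Suppose $\mu$ and $\mu'$ have equal means and

$$\int(\lambda-t)_+\,d\mu\le\int(\lambda-t)_+\,d\mu'\quad\text{for all }t.\tag{S8}$$

By the majorization theorem [13], $\Lambda_\mu$ is a convex combination of permutations of $\Lambda_{\mu'}$. Distance to $\mathcal B_p$ is convex, so $\mathsf d_N(\mu)\le\mathsf d_N(\mu')$.

Take $r<r'<r_-(p)$. The support of $\mu_r$ lies strictly inside that of $\mu_{r'}$. On the smaller support, the difference of their densities has the sign of a quadratic polynomial. The masses and means agree, so the density of $\mu_{r'}-\mu_r$ has sign pattern $+,-,+$. Integrating twice shows that (S8) holds for $(\mu_r,\mu_{r'})$, strictly throughout the interior of the larger support.

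By continuity on a compact subinterval, and Jensen's inequality outside it, (S8) persists when $\mu_r$ is dilated by $\lambda\mapsto(\lambda-\delta)/(1-\delta)$ for a small $\delta>0$. Hence $(R-\delta I)/(1-\delta)$ is within $o(1)$ of some $M\in\mathcal B_p$. Equivalently,

$$R=(1-\delta)M+\delta(I+A),\qquad\operatorname{diag}A=0,\quad\|A\|\to0.$$

Convexity and (S7) give $R\in\mathcal B_p$ w.h.p. This proves the first assertion of Theorem 2.

## IV. Proof of $G_r<I_p$ in the two sharp regimes

Put $\beta=p(1-p)$. Two synapses with correlation $s$ have joint probabilities $p^2+\beta s$, $\beta(1-s)$, $\beta(1-s)$ and $(1-p)^2+\beta s$. Differentiation gives

$$I_p(0)=I_p'(0)=0,\qquad I_p''(s)=\frac{\beta(1+s)}{(1-s)\,[s+\beta(1-s)^2]}.\tag{S9}$$

With $\ell(a)=a-1-\ln a\ge0$, the objective in Eq. (3) is

$$-\tfrac12\ln(ab)-\tfrac\alpha2[\ell(a)+\ell(b)].$$

This shows the monotonicity in $r$. At $\alpha=1$, minimizing $a+b$ by Cauchy–Schwarz gives

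$$G_1(s)=\tfrac12\big(1-\sqrt{1-s^2}\big).$$

For $s<0$, the bound $\beta\le1/4$ implies $I_p''\ge1$. Thus $I_p(s)\ge s^2/2>G_1(s)$, and only $s>0$ needs attention.

### A. At least half a nat

On $(0,1)$, the second derivative of $I_p-G_1$ has the sign of

$$\beta\,[2F(s)-(1-s)^2]-s,\qquad F(s)=(1+s)^{5/2}(1-s)^{1/2}.$$

Since $1-8s+6s^2\le(1-s)^2$ on this interval,

$$F''(s)=\frac{(1+s)^{1/2}(1-8s+6s^2)}{(1-s)^{3/2}}\le\sqrt{1-s^2}\le1.$$

The expression determining the sign is therefore concave. It equals $\beta$ at $0$ and $-1$ at $1$, so it changes sign once.

Thus $I_p-G_1$ starts with zero value and slope, is first strictly convex, and is then concave. Its final value is $H(p)-1/2\ge0$, so it is positive on $(0,1)$. For $r<1$, we also have $G_r(1)=J(r)<1/2$. Hence $r_-(p)=1$.

The quantile function of $\mu_r$ converges uniformly to that of $\mu_1$ as $r\uparrow1$. Therefore $\mathsf d_N(\mu_1)\to0$. By (S7), $(1-\delta)R+\delta I\in\mathcal B_p$ w.h.p. for every fixed $\delta\in(0,1)$. This proves Theorem 2(a).

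### B. Sparse synapses

The constraint in Eq. (3), together with $1/a-1\ge-\ln a$, implies

$$(1+s)\ln a+(1-s)\ln b\ge0.$$

Add this quantity, divided by $2(1+s^2)$, to the objective, and maximize over $a$ and $b$ separately. With $c_\pm=s(s\mp1)/(1+s^2)$ and $\alpha>2$, we obtain

$$G_r(s)\le\frac12\sum_\pm\left[c_\pm+(\alpha-c_\pm)\ln\Big(1-\frac{c_\pm}\alpha\Big)\right]\le\frac{c_+^2+c_-^2}{4(\alpha-2)}\le\frac{\min(s,2s^2)}{4(\alpha-2)}.\tag{S10}$$

The last step uses $c_+^2+c_-^2=2s^2/(1+s^2)$.

By (S9), $I_p''(s)\ge\beta/(s+\beta)$. Hence

$$I_p(s)\ge\underline I(s):=\beta\left[(s+\beta)\ln(1+s/\beta)-s\right].$$

As $p\to0$, we have $\underline I(s)=(1+o(1))sH(p)$ uniformly on $[1/2,1]$. Since $\underline I''$ decreases, so does $\underline I(s)/s^2$. Consequently, uniformly on $(0,1]$,

$$I_p(s)\ge(1-o(1))H(p)\min(s,2s^2).$$

Comparison with (S10) gives $r_-(p)^2\ge(4-o(1))H(p)$. This proves Theorem 2(b) for Gram patterns.

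For Gaussian patterns, take $\varepsilon<1$ and $r'^2=(4-\varepsilon/4)H(p)$. Under the map $\lambda\mapsto(\lambda-1)/r'$, the law $\mu_{r'}$ converges to the standard semicircle as $p\to0$. That semicircle satisfies (S8) strictly against any centered semicircle of smaller fixed variance, throughout the latter's support.

For small $p$, (S8) therefore holds between the semicircle of mean $1$ and variance $(4-\varepsilon/2)H(p)$ and $\mu_{r'}$. Shrinking the corresponding pattern to any $r^2\le(4-\varepsilon)H(p)$ and applying (S7) gives exact realization. ∎

## V. The limit of the dichotomized Gaussian

Suppose the Gram pattern satisfies $R_{ij}=\psi(\Xi_{ij})$ for a Gaussian correlation matrix $\Xi$. Off the diagonal, $\Xi_{ij}=R_{ij}/\psi_1+O(N^{-1}\ln^2N)$ w.h.p. Expanding $\psi$ gives, in operator norm,

$$R-I=\psi_1(\Xi-I)+\frac{\psi_2}{\psi_1^2}(R^{\circ2}-I)+o(1).$$

Here $\Xi-I\succeq-I$. By (S2),

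$$R^{\circ2}-I=\frac{P-1}PK+\frac{\mathbf 1\mathbf 1^T-I}P\succeq-o(1)I.$$

Thus $\lambda_{\min}(R)\ge1-\psi_1-o(1)$. Since $\lambda_{\min}(R)\to(1-r)_+^2$, Proposition 3 follows. As $p\to0$, Gaussian tail asymptotics give $\psi_1\sim2p\ln(1/p)$, and hence $1-\sqrt{1-\psi_1}\sim H(p)$. ∎
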